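# How Many Randomized Policies Cover All $p$-Means? Tight Portfolio Bounds for Convex Return Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

When a policy affects $N$ stakeholders and no welfare function has been agreed on, one can offer an $\alpha$-approximate portfolio: a set containing an $\alpha$-approximate policy for every generalized $p$-mean with $p\le1$. Kim et al. (2025) construct portfolios of size $O(\ln\kappa/\ln(1/\alpha))$, where $\kappa$ is the ratio of the largest reward to the smallest. We determine how far this bound can be improved in the standard setting, where all randomized policies are allowed and welfare is applied to expected returns. Our upper and lower bounds match up to an absolute constant, jointly in $N$, $\kappa$ and $\alpha$. For fixed $\alpha$ the answer is symmetric in $N$ and $\kappa$. If $a$ and $b$ are the smaller and the larger of $\ln N$ and $\ln\kappa$, the worst-case size is $\Theta(\min\{a,\sqrt{a\ln(1+b/a)}\})$. For $\kappa=N^{\Theta(1)}$ this is $\Theta(\sqrt{\ln N})$, and the bound $\ln\kappa$ is attained only with $\exp(\kappa^{\Omega(1)})$ stakeholders. The lower bounds hold in MDPs with one state and one step.

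## 1. Introduction

This paper concerns multi-objective reinforcement learning (MORL) in which each of $N$ stakeholders has a reward function and their returns are combined by a generalized $p$-mean. The parameter $p\in[-\infty,1]$ runs from Egalitarian through Nash to Utilitarian welfare. Since decision-makers rarely know $p$ in advance, Kim et al. (2025) proposed showing them a portfolio that is near-optimal for every $p$. People must inspect the portfolio, so its size matters.

Their bound of $O(\ln\kappa/\ln(1/\alpha))$ policies uses two facts: a $p$-mean increases with $p$, and the optimal welfare varies by a factor of at most $\kappa$. It holds for any set of policies and comes with no lower bound. The set of all policies of an MDP has more structure, because its expected return vectors form a convex set. We ask what the true size is in that case.

Convexity makes $p$ times the logarithm of the optimal welfare a convex function of $p$. The curvature of this function bounds how quickly an optimal policy degrades as $p$ moves. That curvature is subject to two budgets, $\ln\kappa$ and $\ln N$, and the worst case spends both.

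### 1.1 Summary of Contributions

Write $\varepsilon=\ln(1/\alpha)$.

1. We determine the worst-case portfolio size up to an absolute constant, for all $\alpha\in(0,1)$ and all $N,\kappa$ above an absolute constant (Theorems 4.1 and 4.2).
2. For fixed $\alpha$ the size is symmetric in $N$ and $\kappa$. The bound of Kim et al. is tight exactly when $\ln N\ge\kappa^{\Omega(1)}$.
3. The dependence on $\kappa$ can be removed. For $\varepsilon\le1$, the worst case over all $\kappa$ is $\Theta(\varepsilon^{-1}\ln(1+\sqrt{N\varepsilon}))$.
4. We find the best guarantee available from a single policy. For $\kappa=N^{\Theta(1)}$ it is $\alpha=\Theta(1/\sqrt{\ln N})$.

### 1.2 Example

Suppose that an agency divides one budget among groups $0,\dots,k$. Each group is smaller than the previous one by a factor $e^{\Theta(k)}$. Its members also gain less from a given share of the budget, again by a factor $e^{\Theta(k)}$. The factors can be tuned so that at $p=-1-j/k$ the optimum spends almost everything on group $j$.

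One allocation can give a constant share to only a constant number of groups. A constant-factor portfolio therefore needs $\Omega(k)$ allocations, while $\ln N$ and $\ln\kappa$ are both $\Theta(k^2)$. Our upper bound shows that no MDP with these parameters is harder by more than a constant factor.

## 2. Related Work

**Portfolios in MORL.** The closest work is Kim et al. (2025), whose model and definitions we use. Their bound also covers restricted sets of policies and a second aggregation rule, which we do not treat. Kim et al. (2026) study portfolios for weighted combinations of rewards in language model alignment. We know of no published lower bound for $p$-mean portfolios with $p\le1$.

**Portfolios in Optimization.** For minimizing $L_p$ norms with $p\ge1$, portfolios of size $O(\varepsilon^{-1}\ln N)$ exist (Golovin et al., 2008; Gupta et al., 2025). Gupta et al. also prove an $\Omega(\ln N)$ lower bound for a facility location problem. Over convex sets, Goel and Meyerson (2006) approximate all symmetric concave profit functions with one solution. They lose a factor logarithmic in the ratio of the Utilitarian and Egalitarian optima, which is $O(\ln\kappa)$ here. Theorem 4.2 gives the exact order of this loss for $p$-means, and its proof uses their idea of averaging solutions. Rates of $\varepsilon^{-1/2}$ are known for approximate regularization paths (Mairal and Yu, 2012).

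**Annealing and Gambling.** Štefankovič et al. (2009) obtain cooling schedules of square-root length by cutting a convex log-partition function into nearly linear pieces. We count pieces in the same spirit. Our function is an optimal value, so its convexity and its link to the quality of policies have to be established. Our hard instances are horse races with power-mean utility, modified to keep rewards positive. The tilted optimal bet, and the expression of the loss as a divergence, appear in Bleuler et al. (2019).

## 3. Preliminaries

### 3.1 Multi-Objective Reinforcement Learning

An instance is a finite MDP with a fixed initial state, a horizon $H$, and $N$ reward functions with values in $[L,U]$, where $L>0$ and $U/L\le\kappa$. The policy set $\Pi$ consists of all maps $\pi:\mathcal S\times[H]\to\Delta(\mathcal A)$. Let $\mathbf G$ be the vector of total rewards along a trajectory, and define the *return set*
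$$X=\{\mathbb E_\pi[\mathbf G]/(HL):\pi\in\Pi\}\subseteq[1,\kappa]^N .$$
Every mixture of policies has the same state–action marginals as some policy in $\Pi$ (Puterman, 1994, Theorem 5.5.1). Hence $X$ is convex, and it is also compact. Our upper bounds use no other property of the MDP.

### 3.2 Social Welfare Function

For a positive vector $x$ and a real $p\ne0$, let $f(x,p)=(\frac1N\sum_i x(i)^p)^{1/p}$. The limits at $p=0$ and $p=-\infty$ are the geometric mean and the minimum. Power means, weighted or not, are nondecreasing in $p$. They satisfy the reverse Hölder inequality
$$\frac1N\sum_i y(i)z(i)\ \ge\ f(y,q)\,f\Big(z,\frac{q}{q-1}\Big)\qquad(y,z>0,\ q<1);$$
see Bullen (2003). The welfare of a policy is $f(\mathbb E_\pi[\mathbf G],p)$. This is the scalarized expected return, denoted $v^{(2)}$ by Kim et al.

### 3.3 Portfolios

**Definition 3.1** (Kim et al., 2025). A set $\Pi'\subseteq\Pi$ is an *$\alpha$-approximate portfolio* if, for each $p\in[-\infty,1]$, one of its members has welfare at least $\alpha$ times the maximum over $\Pi$.

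**Definition 3.2.** Let $\mathcal P(N,\kappa,\alpha)$ be the least $P$ such that every instance with parameters $N$ and $\kappa$ has an $\alpha$-approximate portfolio of size at most $P$.

We write
$$n=\ln N,\qquad\lambda=\ln\kappa,\qquad m=\ln\ln\kappa,\qquad\varepsilon=\ln(1/\alpha).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants. For $0<a\le b$, set
$$\Psi(a,b)=\Psi(b,a)=a\ln(1+b/a).$$
This function increases in each argument.

## 4. Tight Portfolio Bounds

Both theorems assume $N,\kappa\ge C_0$ for an absolute constant $C_0$, which we have not optimized. Full proofs are in Appendix A.

**Theorem 4.1.** *For $1/e\le\alpha<1$, we have $\mathcal P(N,\kappa,\alpha)\asymp\min\{T_1,T_2,T_3,T_4\}$, where*
$$T_1=\frac\lambda\varepsilon,\qquad T_2=\frac{\ln(1+\sqrt{N\varepsilon})}{\varepsilon},\qquad T_3=\sqrt{\frac{\Psi(n,\lambda/\varepsilon)}{\varepsilon}},\qquad T_4=\sqrt{\frac{m\ln(1+N/m)}{\varepsilon}}.$$

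**Theorem 4.2.** *For $0<\alpha\le1/e$, we have $\mathcal P(N,\kappa,\alpha)\asymp1+\alpha\,\Gamma$, where*
$$\Gamma=\min\big\{n,\ \lambda,\ \sqrt{\Psi(n,\lambda)}\big\}.$$

The lower bounds use one state and $H=1$. They apply to arbitrary portfolios, including those whose members are not optimal for any $p$.

### 4.1 Consequences

The term $T_1$ is the bound of Kim et al. For every fixed $\alpha$, the two theorems give size $\Theta(\Gamma)$. The table compares these bounds.

| Condition number $\kappa$ | Kim et al. (2025) | Worst-case size |
|---|---|---|
| $(\ln N)^{\Theta(1)}$ | $O(\ln\ln N)$ | $\Theta(\ln\ln N)$ |
| $N^{\Theta(1)}$ | $O(\ln N)$ | $\Theta(\sqrt{\ln N})$ |
| $N^{\ln N}$ | $O(\ln^2N)$ | $\Theta(\sqrt{\ln N\ln\ln N})$ |
| $e^N$ | $O(N)$ | $\Theta(\ln N)$ |

By Theorem 4.2, the best factor that a single policy can guarantee is $\Theta(1/\Gamma)$.

As $\alpha\to1$ with $N$ and $\kappa$ fixed, the smallest term is $T_4$. It has order $\sqrt{\ln N\cdot\ln\ln\kappa/\varepsilon}$ whenever $\ln\ln\kappa\le\sqrt N$.

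As $\kappa\to\infty$, the smallest term is $T_2$. This upper bound also holds when rewards may be zero: add $\delta$ to all rewards and take a convergent subsequence of portfolios as $\delta\to0$.

### 4.2 Main Ideas

**Two budgets.** Let $w(p)$ be the logarithm of the optimal welfare. We show that $F(p)=p\,w(p)$ is convex, that $\int dF'\le\ln\kappa$, and that $\int|p|\,dF'\le2\ln N$. The second integral is the total change in the entropy of the weights that the optimum places on stakeholders.

**Transfer between parameters.** The first-order condition at $p$, combined with the reverse Hölder inequality, bounds the welfare of the $p$-optimal policy at other parameters in terms of $w$ alone (Lemma A.2). Thus few policies cover an interval on which $F$ is nearly linear. For very negative $p$ we also use mixtures of two optimal policies.

**Removing $\kappa$.** The entropy can change slowly over many scales of $p$ only while it is close to the logarithm of an integer (Lemma A.6). This limits the number of scales that matter.

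**Lower bounds.** We extend the example of Section 1.2. Moving the budget through $k$ groups as $p$ crosses $[-2s,-s]$ costs about $k^2(1+s)$ of $\ln N$ and $k^2(1+1/s)$ of $\ln\kappa$. Replacing $s$ by $1/s$ exchanges the two costs, which explains the symmetry of $\Gamma$.

## 5. Conclusion

We determined the order of the worst-case portfolio size for $p$-means of expected returns when all randomized policies are allowed. The bound of Kim et al. can be attained in this setting, but for fixed $\alpha$ and polynomially related $N$ and $\kappa$ the true size is its square root. Our results concern size only. We have not determined how many welfare-maximization calls are needed to find portfolios this small.

## References

- C. Bleuler, A. Lapidoth, and C. Pfister. Gambling and Rényi divergence. *ISIT*, 2019. arXiv:1901.06278.
- P. S. Bullen. *Handbook of Means and Their Inequalities*. Springer, 2003.
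- A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44:301–323, 2006.
- D. Golovin, A. Gupta, A. Kumar, and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. *FSTTCS*, 2008.
- S. Gupta, J. Moondra, and M. Singh. Provably small portfolios for multiobjective optimization with application to subsidized facility location. arXiv:2510.20555, 2025.
- C. W. Kim, J. Moondra, S. Verma, M. Pollack, L. Kong, M. Tambe, and S. Gupta. Navigating the social welfare frontier: Portfolios for multi-objective reinforcement learning. *ICML*, 2025. arXiv:2502.09724.
- C. W. Kim, J. Moondra, R. Nahavandi, A. Perrault, M. Tambe, and S. Gupta. Many preferences, few policies: Compact portfolios for multi-objective LLM alignment. arXiv:2604.04144, 2026.
- J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012. arXiv:1205.0079.
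- J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 8(5), 2000.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *Journal of the ACM*, 56(3), 2009. arXiv:cs/0612058.

## A. Omitted Proofs

We take $C_0=e^{200}$ and assume $\varepsilon\le1$ unless stated otherwise. Operations on vectors are coordinatewise.

### A.1 The Curve of Optimal Values

Let $g(x,p)=\ln f(x,p)$, $w(p)=\max_{x\in X}g(x,p)$ and $F(p)=p\,w(p)$. The *loss* of $x$ at $p$ is $w(p)-g(x,p)$. We say that $x$ *covers* $p$ if this loss is at most $\varepsilon$. Let $\operatorname{cov}(I)$ be the least number of points of $X$ that together cover a set $I$. The loss is continuous on $[-\infty,1]$, so finitely many points that cover $I$ also cover its closure.

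For finite $p<1$, strict concavity of $\sum_i x(i)^p/p$ (or of $\sum_i\ln x(i)$ at $p=0$) gives a unique maximizer $x_p$. By uniqueness and compactness, $x_p$ is continuous in $p$. Define the probability vector $\mu_p\propto x_p^{\,p}$, and let
$$u(p)=\mathbb E_{\mu_p}[\ln x_p]\in[0,\lambda],\qquad h(p)=-\mathbb E_{\mu_p}[\ln\mu_p]\in[0,n].$$
The first-order condition at $x_p$, familiar from Mo and Walrand (2000), is
$$\mathbb E_{\mu_p}[y/x_p]\le1\qquad\text{for all }y\in X.\tag{1}$$
Let $\phi_p(r)=r\,g(x_p,r)=\ln\big(\frac1N\sum_i x_p(i)^r\big)$. With $\nu\propto x_p^{\,r}$ and $r\neq0$, differentiation gives
$$\phi_p(p)=F(p),\qquad\phi_p'(p)=u(p),\qquad\phi_p''(r)=\operatorname{Var}_\nu(\ln\nu)/r^2.\tag{2}$$

The first lemma gives the two budgets.

**Lemma A.1.** *The function $F$ is convex on $(-\infty,1)$, with $F'=u$ and $dh=-p\,du$.*

*Proof.* Since $\ln\mu_p=p\ln x_p-n-F(p)$, we have $h=n+F-pu$. For positive $y$ and real $q$, Jensen's inequality gives
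$$q\,g(y,q)=\ln\mathbb E_{\mu_p}\Big[\frac{y^q}{N\mu_p}\Big]\ge q\,\mathbb E_{\mu_p}[\ln y]+h(p)-n.$$
For $q\ge0$, take $y=x_p$ and use $F(q)\ge q\,g(x_p,q)$. For $q<0$, take $y=x_q$ and use $\mathbb E_{\mu_p}[\ln x_q]\le u(p)$, which follows from (1) and Jensen's inequality. In both cases,
$$F(q)\ge q\,u(p)+h(p)-n=F(p)+(q-p)u(p).$$
So $F$ is convex with the continuous subgradient $u$, and hence $F'=u$. The last claim follows from $h=n+F-pu$. ∎

Extend $u$ and $h$ to $p=1$ by their monotone limits. Let $I$ be an interval with endpoints $p,q$ on the same side of $0$, where $0$ itself is allowed as an endpoint. Write $\Delta u$ and $\Delta h$ for the absolute changes across $I$, and set $J=J(I)=|I|\,\Delta u$. Since $\Delta h=\int_I|z|\,du(z)$,
$$\Delta u\cdot\min_{z\in I}|z|\le\Delta h.\tag{3}$$
For $\theta\in[0,1]$, define the Jensen gap $G_\theta(p,q)=\theta F(p)+(1-\theta)F(q)-F(\theta p+(1-\theta)q)$. Then
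$$G_\theta(p,q)\le\theta(1-\theta)J,\qquad\text{and}\qquad G_\theta(p,q)\le\theta\,\Delta h\ \text{ if }|p|\le|q|.\tag{4}$$
For the first inequality, bound the last term of $G_\theta$ by the tangents at $p$ and $q$, with weights $\theta$ and $1-\theta$. For the second, the tangent at $q$ alone gives $G_\theta\le\theta\int_I|z-p|\,du(z)$.

The next lemma transfers optimality from one parameter to another.

**Lemma A.2.** *Let $p,q<1$ be finite and let $r=q(1-p)/(1-q)$. Then*
$$(1-p)\,g(x_p,r)\ge w(q)-p\,w(p).$$

*Proof.* By (1) and the reverse Hölder inequality,
$$e^{F(p)}\ge\frac1N\sum_i x_q(i)\,x_p(i)^{p-1}\ge f(x_q,q)\,f\Big(x_p^{\,p-1},\frac q{q-1}\Big)=e^{w(q)}f(x_p,r)^{p-1}.$$
Now take logarithms. ∎

**Corollary A.3.**

(a) *Let $p\le0$ and $q<0$, and let $I$ be the interval between them. The loss of $x_p$ at $r=p+\frac{q-p}{1-q}$ is at most $\frac{J}{(1-p)(1-q)}$. If $q\le p$, it is also at most $\Delta h$.*

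(b) *Let $0\le p<r<1$ and $I=[p,r]$. The loss of $x_p$ at $r$ is at most $\min\{J,\ \Delta h/(1-p)\}$.*

*Proof.* (a) This $r$ is the one in Lemma A.2. Put $\theta=-q/(1-q)$, so that $r=\theta p+(1-\theta)q=-\theta(1-p)$. Multiplying Lemma A.2 by $-\theta=(1-\theta)q$ gives
$$\phi_p(r)\le\theta F(p)+(1-\theta)F(q).\tag{5}$$
The loss is $(\phi_p(r)-F(r))/|r|\le G_\theta(p,q)/(\theta(1-p))$. Apply (4).

(b) Put $q=r/(1-p+r)$. Then $q(1-p)=(1-q)r$, so $q=qp+(1-q)r\ge p$. Multiplying Lemma A.2 by $q$ shows that the loss is at most $G_q(p,r)/(q(1-p))$. Apply (4) and $1-q\le1-p$. ∎

### A.2 Covering an Interval

**Lemma A.4.**

(a) *If $I\subseteq[-1,0]$ or $I\subseteq[0,1]$ is an interval, then*
$$\operatorname{cov}(I)\lesssim1+\min\{\sqrt{J/\varepsilon},\ \Delta h/\varepsilon\}.$$

(b) *If $I=[-2s,-s]$ with $s\ge1$, then*
$$\operatorname{cov}(I)\lesssim\min\Big\{s+\sqrt{J/\varepsilon},\ \ \varepsilon^{-1/2}+\frac{\sqrt{\Delta u}}\varepsilon,\ \ 1+\frac n{\sqrt{s\varepsilon}}\Big\}.$$

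*Proof.* For any integer $t\ge1$, we can cut $I$ into $t$ pieces with $J\le J(I)/t^2$ on each. This is trivial if $\Delta u=0$. Otherwise, choose pieces on which $p/|I|+u(p)/\Delta u(I)$ increases by $2/t$, and apply the AM–GM inequality.

**Bounds in terms of $J$.** A piece of $[0,1]$ with $J\le\varepsilon$ is covered by the optimum at its left endpoint, by Corollary A.3(b).

Now take a piece $[a,b]$ with $b\le0$ and $J\le(1-b)^2\varepsilon$. Fix $p\in[a,b]$ and let $q$ range over the piece in Corollary A.3(a). This shows that $x_p$ covers the window
$$\Big[p-\frac{p-a}{1-a},\ p+\frac{b-p}{1-a}\Big].$$
The window has length $(b-a)/(1-a)$, and it slides from one end of the piece to the other as $p$ does. Hence $\lceil1-a\rceil$ points cover the piece. Cutting into pieces with $J\le\varepsilon$ in (a), and with $J\le s^2\varepsilon$ in (b), proves the first bound of each part.

**Second bound in (a).** Cut $I$ into pieces with $\Delta h\le\varepsilon/2$. Consider a piece with endpoints $p,q$, where $|p|<|q|$. Its part with $|r|\ge|q|/2$ has $J\le\varepsilon$ by (3), so $O(1)$ points cover that part.

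If anything remains, then $|p|\le1/2$, and we claim that $x_p$ covers the remainder. On the positive side this is Corollary A.3(b). On the negative side, Corollary A.3(a) covers every $r$ between $p$ and $q(1-p)/(1-q)\le q/2$.

**Second bound in (b).** Cut $I$ into at most $1+\sqrt{\Delta u/\varepsilon}$ pieces with $J\le s\varepsilon$. We cover each piece $[a,b]$ with $O(\varepsilon^{-1/2})$ points.

Given $r=\theta a+(1-\theta)b$, let $t=\theta a/r\in[0,1]$ and $z=x_a^{\,t}x_b^{\,1-t}$. Then $z^r=(x_a^{\,a})^\theta(x_b^{\,b})^{1-\theta}$. Hölder's inequality and (4) give
$$r\,g(z,r)\le\theta F(a)+(1-\theta)F(b)\le F(r)+s\varepsilon/4,$$
so $g(z,r)\ge w(r)-\varepsilon/4$. For $\tau\in(0,1)$, the weighted AM–GM inequality gives
$$\tau x_a+(1-\tau)x_b\ge e^{-\mathrm{KL}(t\|\tau)}z,\qquad\text{where }\ \mathrm{KL}(t\|\tau)\le\frac{(t-\tau)^2}{\tau(1-\tau)}$$
is the binary relative entropy.

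Let $R=\lceil3/\sqrt\varepsilon\rceil$ and $\tau_j=j^2/(2R^2)$ for $1\le j\le R$. If $t\le1/2$, the least $\tau_j\ge t$ satisfies $\tau_j-t\le j/R^2$. Hence $\mathrm{KL}(t\|\tau_j)\le4/R^2\le\varepsilon/2$. For $t>1/2$, use the weights $1-\tau_j$. These $2R$ mixtures lie in $X$ and cover the piece.

**Third bound in (b).** Any distribution $\nu$ on $N$ points has $\Pr_\nu[\ln(1/\nu)>t]\le Ne^{-t}$. Integrating gives $\mathbb E_\nu[\ln^2\nu]\le n^2+2n+2$. For $p,r\in I$, Lemma A.1 and (2) then bound the loss of $x_p$ at $r$ by
$$\frac{\phi_p(r)-\phi_p(p)-(r-p)\phi_p'(p)}{|r|}\lesssim\frac{n^2(r-p)^2}{s^3}.$$
Use a grid whose spacing is a small constant times $\sqrt{s^3\varepsilon}/n$. ∎

The next lemma handles the two ends of the range. Its first bound is the monotonicity argument of Kim et al. Put $\sigma=\min\{n,1/\varepsilon\}$.

**Lemma A.5.** *We have $\operatorname{cov}([-\infty,1])\le1+\lambda/\varepsilon$. If $s$ is an integer power of $2$, then*
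$$\operatorname{cov}\{p\le1:|p|\le s\}\lesssim1+s+\sqrt{s\lambda/\varepsilon},\tag{6}$$
$$\operatorname{cov}([-\infty,-s])\lesssim1+\sqrt{n\sigma/(s\varepsilon)}\qquad\text{for }s\ge1.\tag{7}$$

*Proof.* By monotonicity of power means, an optimum at $p$ covers every $r\ge p$ with $w(r)\le w(p)+\varepsilon$. This gives the first bound. For (6), use $\Delta u\le\lambda$ in the bounds of Lemma A.4 that involve $J$, and sum a geometric series.

For (7), note that $f(x,-t)\le N^{1/t}f(x,-\infty)$ for $t>0$. So an optimum at $-\infty$ covers all $p\le-n/\varepsilon$. Consider a remaining dyadic interval $[-2t,-t]$, where $s\le t\le n/\varepsilon$. By (3) it has $\Delta u\le n/t$. The last two bounds of Lemma A.4(b) therefore cover it with $O(\sqrt{n\sigma/(t\varepsilon)})$ points. Sum over $t$. ∎

### A.3 Removing the Condition Number

Let $K(p)=e^{h(p)}$. This function is continuous and monotone on each side of $0$, and $K(0)=N$.

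**Lemma A.6.** *For almost every $p\in(-1,1)$, we have $|p\,K'(p)|\ge\frac14\operatorname{dist}(K(p),\mathbb Z)$.*

*Proof.* Fix $p\ne0$ at which the monotone function $u$ is differentiable. If $p>0$, then $F\ge\phi_p$ near $p$, so (2) gives $u'(p)\ge\phi_p''(p)$. If $p<0$, subtract $F(p)+(r-p)u(p)$ from both sides of (5) and let $q\to p$. Since $r-p=(q-p)/(1-q)$, the second-order terms give $u'(p)\ge\phi_p''(p)/(1-p)$. With $V=\operatorname{Var}_{\mu_p}(\ln\mu_p)$, both cases yield
$$|pK'|=Kp^2u'(p)\ge KV/2.$$

Let $Z=\ln(K\mu_p)$. Under $\mu_p$ it has mean $0$ and second moment $V$. Every real $z$ satisfies
$$\big|e^{-z}\mathbf 1_{\{|z|\le1\}}-1+z\big|\le2z^2.$$
Taking expectations gives $|k/K-1|\le2V$, where $k$ is the number of coordinates with $|Z|\le1$. Hence $\operatorname{dist}(K,\mathbb Z)\le2KV$. ∎

**Lemma A.7.** *For each integer $k\ge1$,*
$$\operatorname{cov}\{p\in[-1,1]:K(p)\le k\}\lesssim\varepsilon^{-1}\ln(1+\sqrt{k\varepsilon})\le\sqrt{k/\varepsilon}.$$

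*Proof.* Work on one side of $0$, and fix a positive integer $j\le1/\varepsilon$. For $d\in\{\frac14,\frac18,\dots\}$, let $I$ be the set where $K-j\in[d,2d]$, or the set where $j-K\in[d,2d]$. If nonempty, $I$ is a closed interval avoiding $0$. By monotonicity and Lemma A.6,
$$d\ge\int_I|K'|\,dp\ge\frac d4\int_I\frac{dp}{|p|}.$$
So the endpoints of $I$ differ by a factor of at most $e^4$. Then (3) gives $J\le e^4\Delta h\le2e^4d/j$.

For $d\ge j\varepsilon/4$, Lemma A.4(a) now gives $\operatorname{cov}(I)\lesssim\sqrt{d/(j\varepsilon)}$. The rest of $\{|K-j|\le\frac12\}$ lies in the interval $\{|K-j|\le j\varepsilon/2\}$. That interval has $\Delta h\le2\varepsilon$, so it needs $O(1)$ points. Summing over $d$,
$$\operatorname{cov}\{|K-j|\le\tfrac12\}\lesssim(j\varepsilon)^{-1/2}.$$

If $k\le1/\varepsilon$, summing over $j\le k$ proves the lemma. Otherwise, the values $j\le1/\varepsilon$ use $O(1/\varepsilon)$ points. The remaining interval has $\Delta h\le\ln(2k\varepsilon)$, and Lemma A.4(a) finishes the proof. ∎

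### A.4 Single-Resource Instances

Divide the stakeholders into groups $0,\dots,k$ of sizes $N_j$. There is one state, and $H=1$. Action $j$ pays $1+a_j$ to each member of group $j$ and $1$ to everyone else.

A policy is a distribution $z$ on actions. It gives each member of group $j$ the return $a_jy_j$, where $y_j=z_j+1/a_j$. We identify policies with the vectors $y$ satisfying
$$y_j\ge1/a_j,\qquad\sum_jy_j=S:=1+\sum_j1/a_j.$$
For $p=-s<0$, put $\beta=s/(1+s)$ and define the distribution
$$\gamma_\beta(j)\propto N_j(N_ja_j)^{-\beta}.$$
Since $\gamma_\beta(j)^{1+s}\propto N_ja_j^{-s}$, the welfare of $y$ is proportional to
$$W_\beta(y)=\Big(\sum_j\gamma_\beta(j)\big(y_j/\gamma_\beta(j)\big)^{-s}\Big)^{-1/s}\le\exp\Big(\sum_j\gamma_\beta(j)\ln\frac{y_j}{\gamma_\beta(j)}\Big).\tag{8}$$
We say that $y$ covers $\beta$ if it covers the corresponding $p$.

In the first construction, the optimum moves nearly the whole budget from each group to the next.

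**Lemma A.8.** *Let $s_0>0$, $s_i=2^is_0$ and $\bar s_i=\max\{1,s_i\}$. Suppose that positive integers $k_0,\dots,k_{M-1}$ satisfy*
$$\sum_ik_i^2\,\bar s_i\le\frac n{100},\qquad\sum_ik_i^2\,\frac{\bar s_i}{s_i}\le\frac\lambda{100}.\tag{9}$$
*Then $\mathcal P(N,\kappa,\alpha)\gtrsim\alpha\sum_ik_i$ for every $\alpha\in(0,1)$. For $\alpha\ge1/e$, also*
$$\mathcal P(N,\kappa,\alpha)\gtrsim\sum_ik_i\min\{1/\varepsilon,\ \sqrt{\bar s_i/\varepsilon}\}.$$

*Proof.* **Construction.** Cut each block $[s_i,2s_i]$ into $k_i$ equal parts, and map the parts by $s\mapsto s/(1+s)$. This gives consecutive intervals $I_1,\dots,I_k\subset(0,1)$, where $k=\sum_ik_i$. Let $b_j$ be the midpoint of $I_j$, and let $D_j=12/|I_j|$.

If $I_j$ comes from block $i$, then
$$|I_j|\ge\frac{s_i}{k_i(1+2s_i)^2},\qquad b_j\le\frac{2s_i}{1+2s_i},\qquad1-b_j\le\frac2{1+2s_i}.$$
Since also $b_j,1-b_j\ge|I_j|/2$, we obtain
$$6\le b_jD_j\le72k_i\bar s_i,\qquad6\le(1-b_j)D_j\le72k_i\bar s_i/s_i.$$

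Choose reals $\tilde N_0,\dots,\tilde N_k$ with sum $N$ and ratios $\tilde N_{j-1}/\tilde N_j=e^{b_jD_j}$. By (9), $\tilde N_k\ge\frac N2e^{-0.72n}\ge1$. Round each up or down to an integer $N_j$, keeping the sum equal to $N$. Each changes by a factor of at most $2$, so
$$|\ln(N_{j-1}/N_j)-b_jD_j|\le2.$$
Define the gains by $a_k=4$ and $N_{j-1}a_{j-1}=e^{D_j}N_ja_j$. Then $a_{j-1}\ge e^4a_j$, so $S\le1.3$. By (9), $\ln a_0\le\ln4+0.74\lambda$, so all rewards lie in $[1,\kappa]$.

Finally, set
$$\rho_j(\beta)=\ln\frac{\gamma_\beta(j)}{\gamma_\beta(j-1)}=\beta D_j-\ln\frac{N_{j-1}}{N_j}.$$
This increasing function is at most $-4$ at the left end of $I_j$, and at least $4$ at the right end. For $\beta\in I_j$, the weights $\gamma_\beta$ therefore fall by a factor of at least $e^4$ at each step away from $\{j-1,j\}$.

**One policy reaches few intervals.** Let $\alpha\in(0,1)$ be arbitrary, and let $d(l,j)$ be the distance from $l$ to $\{j-1,j\}$. For $\beta\in I_j$ we have $\gamma_\beta(l)\le e^{-4d(l,j)}$. The entropy of $\gamma_\beta$ is then at most $\sum_l\sqrt{\gamma_\beta(l)}\le3$.

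The policy $z=\gamma_\beta$ has $W_\beta\ge1$. So if $y$ covers some $\beta\in I_j$, then (8) and Jensen's inequality give
$$\alpha\le W_\beta(y)\le e^3\sum_le^{-4d(l,j)}y_l.$$
The right side, summed over all $j$, is at most $3e^3$. Hence one policy covers points in at most $3e^3/\alpha$ of the intervals. This proves the first claim.

**One interval needs many policies.** Now let $\varepsilon\le1$, and take $\beta\in I_j$ with $|\rho_j(\beta)|\le1$. Both $\gamma_\beta(j-1)$ and $\gamma_\beta(j)$ are at least $(1-e^{-4})/(1+e)>1/4$.

By the KKT conditions, the optimum is
$$y_l^*=\max\{1/a_l,\ \xi\gamma_\beta(l)\},$$
where $\xi$ is chosen so that the sum is $S$. Since that sum is at most $S-1+\xi$, we have $\xi\ge1$. Thus $y_l^*=\xi\gamma_\beta(l)>1/4$ for $l\in\{j-1,j\}$.

The mass that $\mu_p$ puts on group $l$ is $\nu_l\propto y_l^*(\gamma_\beta(l)/y_l^*)^{1+s}$. The ratio $\gamma_\beta(l)/y_l^*$ attains its maximum at $l=j-1$ and $l=j$. For these two groups, therefore, $\nu_l\ge y_l^*/S>1/6$.

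Suppose that $y$ covers $\beta$, and let $\omega_l=\varepsilon+\ln(y_l/y_l^*)$. Condition (1) gives $\sum_l\nu_le^{\omega_l}\le e^\varepsilon$, and coverage gives $\sum_l\nu_le^{-s\omega_l}\le1$. With $\chi(t)=e^t-1-t$, these combine to
$$\sum_l\nu_l\Big[\chi(\omega_l)+\frac{\chi(-s\omega_l)}s\Big]\le e^\varepsilon-1\le2\varepsilon.$$
Since $\chi(t)\ge\frac13\min\{|t|,t^2\}$, we get
$$|\omega_{j-1}|,\,|\omega_j|\le36\,\delta,\qquad\delta=\max\{\varepsilon,\sqrt{\varepsilon/\bar s_i}\},$$
where $i$ is the block of $I_j$. Hence $|\rho_j(\beta)-\ln(y_j/y_{j-1})|\le72\delta$.

The function $\rho_j$ takes every value in $[-1,1]$ on $I_j$. So at least $1/(72\delta)$ members of any portfolio cover points of $I_j$. Summing over $j$ counts each member at most $3e^4$ times, which proves the second claim. ∎

When $\kappa$ is extremely large, a harder instance moves only a small fraction $\eta$ of the budget at each scale of $p$.

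**Lemma A.9.** *If $m\ge n$ and $\max\{10^5\varepsilon,\,2/N\}\le\eta\le1/8$, then*
$$\mathcal P(N,\kappa,\alpha)\gtrsim\min\Big\{m,\ \frac{\ln(N\eta)}\eta\Big\}\sqrt{\frac\eta\varepsilon}.$$

*Proof.* **Construction.** Let $k=\lfloor\min\{m/2,\ \ln(N\eta)/(3\eta)\}\rfloor\ge1$. Starting from $Q_0=N$, set $N_j=\lceil\eta Q_j\rceil$ and $Q_{j+1}=Q_j-N_j$ for $j<k$. Set $N_k=Q_k$. Since $1-2\eta\ge e^{-3\eta}$, induction gives
$$Q_j\ge Ne^{-3\eta j}\ge1/\eta\quad(j\le k),\qquad\eta Q_j\le N_j\le2\eta Q_j\quad(j<k).$$

Let $c_j=4^{k-j}$ for $j<k$, let $c_k=0$, and let $a_j=Ne^{c_j}/N_j$. The rewards are at most $2Ne^{2^m}\le\kappa$, because $\lambda=e^m\ge N$.

Here $\gamma_\beta(j)\propto N_je^{-\beta c_j}$, with normalizer at most $N$. So $\gamma_\beta(j)\ge1/a_j$, and $y=S\gamma_\beta$ is feasible with $W_\beta(y)=S$. By (8), any $y$ that covers $\beta$ satisfies
$$\big\|\sqrt{\gamma_\beta}-\sqrt{y/S}\big\|_2^2\le\mathrm{KL}(\gamma_\beta\,\|\,y/S)\le\varepsilon.$$
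It suffices to find many $\beta$ whose vectors $\sqrt{\gamma_\beta}$ are pairwise at least $3\sqrt\varepsilon$ apart.

**Separation.** Let $j<k$, $\beta\in[1/c_j,2/c_j]$ and $\beta'>\beta$. Write $A$ and $B$ for the masses of $\{j\}$ and $\{j+1,\dots,k\}$ under $\gamma_\beta$. Write $A'$ and $B'$ for their masses under $\gamma_{\beta'}$.

The normalizer of $\gamma_\beta$ is at most $Q_j\big(1+\sum_{l\ge1}(4/3)^le^{-4^l}\big)\le2Q_j$. Hence $A\ge\eta e^{-2}/2$ and $B\ge e^{-2}/4$. The $c_l$ decrease, and $c_l\le c_j/4$ for $l>j$. Therefore
$$B'\ge B,\qquad\frac{A'}{B'}\le e^{-3(\beta'-\beta)c_j/4}\,\frac AB.$$
Let $v=(\sqrt A,\sqrt B)$ and $v'=(\sqrt{A'},\sqrt{B'})$. As $\|v\|_2\le1$, we have $\det(v,v')=\det(v,v'-v)\le\|v'-v\|_2$. Thus
$$\|\sqrt{\gamma_\beta}-\sqrt{\gamma_{\beta'}}\|_2\ \ge\ \|v-v'\|_2\ \ge\ \sqrt{AB'}-\sqrt{A'B}\ \ge\ \frac{\sqrt\eta}{100}\min\{1,(\beta'-\beta)c_j\}.$$

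Put $\tau=300\sqrt{\varepsilon/\eta}\le1$. Take the points $\beta=(1+l\tau)/c_j$ for integers $0\le j<k$ and $0\le l\le1/\tau$. There are at least $k/\tau$ of them, and the last display shows that they have the required separation. ∎

### A.5 Proof of Theorem 4.1

**Upper bounds $T_1$ and $T_2$.** Lemma A.5 gives $\mathcal P\lesssim T_1$. Concavity of the logarithm gives
$$\frac n{2\sqrt\varepsilon}\le T_2\le\frac n\varepsilon.$$
Lemma A.7 with $k=N$ covers $[-1,1]$ with $O(T_2)$ points. By (7) with $s=1$, the rest needs $O(n/\sqrt\varepsilon)$ points. So $\mathcal P\lesssim T_2$.

**Upper bound $T_3$.** We prove the following bound, which is at least as strong because $\sigma\le1/\varepsilon$:
$$\mathcal P\lesssim\sqrt{\Psi(n,\sigma\lambda)/\varepsilon}.\tag{10}$$
Round $n/\lambda$ and $\sigma$ up to integer powers of $2$, and call the results $s_-\le s_+$ in increasing order. Let $M=1+\log_2(s_+/s_-)$. Then $\Psi(n,\sigma\lambda)\asymp M\min\{n,\sigma\lambda\}$. We use (6) at $s_-$ and (7) at $s_+$. What remains consists of at most $2M$ dyadic intervals.

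*Case $n\le\sigma\lambda$.* Here $s_-\asymp n/\lambda$ and $s_+\asymp\sigma\le\sqrt{n/\varepsilon}$. So (6) and (7) use $O(\sqrt{n/\varepsilon})$ points. Each dyadic interval has $J\le\Delta h$ by (3), and these changes in $h$ sum to at most $2n$. By Lemma A.4 and Cauchy–Schwarz, the dyadic intervals need
$$O\big(M+s_++\sqrt{nM/\varepsilon}\big)$$
points. This proves (10) if $M\le n/\varepsilon$. Otherwise, $\mathcal P\lesssim T_2\le n/\varepsilon\le\sqrt{nM/\varepsilon}$.

*Case $n>\sigma\lambda$.* Here $\sigma=1/\varepsilon$, $s_-\asymp1/\varepsilon$ and $s_+\asymp n/\lambda$. So (6) and (7) use $O(\sqrt\lambda/\varepsilon)$ points. The dyadic intervals lie in $(-\infty,-1]$, and their changes in $u$ sum to at most $\lambda$. By the second bound of Lemma A.4(b) and Cauchy–Schwarz, they need
$$O\big(M\varepsilon^{-1/2}+\sqrt{\lambda M}/\varepsilon\big)$$
points. This proves (10) if $M\le\lambda$. Otherwise, $\mathcal P\lesssim T_1\le\sqrt{\lambda M}/\varepsilon$.

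**Upper bound $T_4$.** If $m\le\sqrt N$, apply (10) together with
$$\Psi(n,\sigma\lambda)\le n\ln(1+\lambda)\lesssim m\ln(1+N/m).$$
If $m\ge N$, then $T_2\le\sqrt{N/\varepsilon}\lesssim T_4$.

Suppose that $\sqrt N<m<N$. By (7), (6) and Lemma A.7 respectively, $O(\sqrt{m/\varepsilon})$ points cover the sets
$$\{p\le-1\},\qquad\{|p|\le1/\lambda\},\qquad\{|p|\le1:K(p)\le\lceil m\rceil\}.$$
On each side of $0$, at most one interval remains. It meets $O(m)$ dyadic intervals and has $\Delta h\le d:=\ln(1+N/m)$. By Lemma A.4(a), (3) and Cauchy–Schwarz, the number of points it needs is
$$O\big(\min\{m+\sqrt{md/\varepsilon},\ d/\varepsilon\}\big)=O\big(\sqrt{md/\varepsilon}\big)=O(T_4).$$

**Lower bound.** Put $n'=n/100$ and $\lambda'=\lambda/100$. Both are at least $2$.

*Case 1: $n>\lambda/\varepsilon$.* In Lemma A.8, take
$$M=\Big\lfloor\min\Big\{\lambda',\ \log_2\Big(1+\frac{n\varepsilon}\lambda\Big)\Big\}\Big\rfloor,\qquad s_0=\frac1\varepsilon,\qquad k_i=\Big\lfloor\sqrt{\lambda'/M}\Big\rfloor.$$
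The two sums in (9) are at most $\lambda'(2^M-1)/\varepsilon\le n'$ and $\lambda'$ respectively. Hence
$$\mathcal P\gtrsim\sqrt{\lambda M}/\varepsilon\asymp\min\{T_1,T_3\}.$$

*Case 2: $n\le\lambda/\varepsilon$.* Take
$$M=\Big\lfloor\min\Big\{n',\ \log_2\lambda',\ \log_2\frac{2\lambda}{n\varepsilon}\Big\}\Big\rfloor,\qquad s_0=\frac{2n}{M\lambda},\qquad k_i=\Big\lfloor\sqrt{\frac{n'}{M\bar s_i}}\Big\rfloor.$$
For $i<M$ we have $s_i\le2^Mn/(M\lambda)$. So $\bar s_i\le\min\{n'/M,\ 2/\varepsilon\}$, and in particular $k_i\ge1$. The two sums in (9) are at most $n'$ and $2n'/(Ms_0)=\lambda'$ respectively. Hence
$$\mathcal P\gtrsim\sqrt{nM/\varepsilon}\asymp\min\big\{n/\sqrt\varepsilon,\ \sqrt{nm/\varepsilon},\ T_3\big\}.$$
The middle term is at least $T_4$. The first term is $\gtrsim T_4$ if $m\le24n$, and $\gtrsim T_2$ if $\varepsilon\ge10^{-6}$. Only the following case remains.

*Case 3: $m>24n$ and $\varepsilon<10^{-6}$.* Let
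$$\bar m=\min\{m,N\},\qquad\eta_0=\frac{3\ln(1+N/\bar m)}{\bar m},\qquad\eta=\max\{10^5\varepsilon,\eta_0\}.$$
Then $\eta\le1/8$ and $N\eta\ge1+N/\bar m\ge2$, so Lemma A.9 applies. Its first term satisfies
$$m\sqrt{\eta/\varepsilon}\ge\bar m\sqrt{\eta_0/\varepsilon}\asymp T_4.$$
If $\eta=\eta_0$, then $\ln(N\eta)/\eta\ge\bar m/3$, so its second term is also $\gtrsim T_4$. If $\eta=10^5\varepsilon$, its second term is $\asymp\ln(N\eta)/\varepsilon\gtrsim T_2$.

In all cases, $\mathcal P\gtrsim\min\{T_1,T_2,T_3,T_4\}$. ∎

### A.6 Proof of Theorem 4.2

**Upper bound.** Theorem 4.1 gives a $(1/e)$-approximate portfolio of size $O(\Gamma)$. Split its return vectors into as few batches as possible of size at most $t=\lfloor1/(e\alpha)\rfloor$. Replace each batch by its average, which lies in $X$.

The average is coordinatewise at least $1/t$ times each member of its batch. Since $p$-means are monotone and homogeneous, the averages form an $\alpha$-approximate portfolio. Its size is $O(1+\alpha\Gamma)$.

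**Lower bound.** Choose $M$, $s_0$ and the $k_i$ as in Cases 1 and 2 above, with $\varepsilon$ replaced by $1$. If $n>\lambda$, then
$$\sum_ik_i\gtrsim\sqrt{\lambda M}\asymp\min\{\lambda,\sqrt{\Psi(n,\lambda)}\}.$$
If $n\le\lambda$, then $\bar s_i\le2$ and $\Psi(n,\lambda)\le nm$, so
$$\sum_ik_i\gtrsim\sqrt{nM}\asymp\min\{n,\sqrt{\Psi(n,\lambda)}\}.$$
The first claim of Lemma A.8 now gives $\mathcal P\gtrsim\alpha\Gamma$. Together with $\mathcal P\ge1$, this completes the proof. ∎
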